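# A Minimax Theory for Importance Ratio Truncation in Tabular Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples from one trajectory are needed to evaluate a policy in a finite discounted Markov decision process, for every known pair of target and behavior policies satisfying action coverage. Let $H=1/(1-\gamma)\ge 2$, and let $q$ be the upper quantile function of a state's importance ratio under the target policy. For sup-norm accuracy $\epsilon\le H/16$, the number of visits that this state needs is governed by
$$\frac{H^4}{\epsilon^2}\int_{\epsilon/H^2}^{1/H}q(u)\,du .$$
Our upper and lower bounds agree up to numerical constants in the sample size and the accuracy, with no logarithmic gap, for failure probabilities at most $1/64$. They extend to value functions of bounded span. The lower bound needs at least three states, and a model class that permits mixing time $2H$ and stationary probabilities of half the uniform value. One consequence is that the worst-case horizon exponent under a second-moment bound on the ratio is four, compared with three for bounded ratios. The fixed point of the empirical V-trace operator attains the lower bound. Online one-step V-trace attains it up to logarithmic factors when the span is unrestricted and $\epsilon$ is small relative to the state coverage divided by the mixing time.

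**Keywords:** off-policy evaluation • V-trace • minimax lower bound • importance sampling • finite-sample analysis

## 1. Introduction

In reinforcement learning (RL), the value function $V^\pi$ of a target policy $\pi$ must often be estimated from data generated by a different policy $\pi_b$. Weighting each transition by the ratio $\pi/\pi_b$ corrects the mismatch, but a few large ratios can dominate the estimate. The V-trace algorithm (Espeholt et al. 2018) therefore truncates the ratio at a level $\bar\rho$, accepting some bias in return for less variance.

Chen et al. (2023) derived finite-sample bounds for V-trace from their Lyapunov theory of Markovian stochastic approximation (SA). For the one-step algorithm, their Corollary 2 gives the sample complexity
$$\tilde{\mathcal O}\left(\frac{\bar\rho^{\,2}H^5}{\kappa^3\epsilon^2}\right),\qquad \bar\rho=\frac1{\min_{s,a}\pi_b(a|s)},$$
where $\kappa$ is the smallest stationary probability of a state. At this level nothing is truncated. They recommend tuning $\bar\rho$ to balance bias and variance, but their bounds do not identify the best possible balance.

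More recently, Peng (2026) obtained the leading term $\tilde{\mathcal O}(\rho_{\max}H^3/(\kappa\epsilon^2))$ for the untruncated one-step algorithm, where $\rho_{\max}$ is the largest ratio. This is nearly optimal for the worst pair of policies with a given $\rho_{\max}$. For a particular pair it can be arbitrarily loose, because the largest ratio may belong to an action that $\pi$ almost never takes.

Since the two policies are known to the learner, we fix them and ask how far these guarantees can be improved, by V-trace or by any other method.

### 1.1. Main Contributions

**1.1.1. A Lower Bound for Every Pair of Policies.** We introduce an explicit complexity $T^*$, built from a trimmed integral of the quantiles of the ratio. Under the conditions listed in the abstract, every estimator needs $\Omega(T^*)$ samples to reach accuracy of order $\epsilon$ (Theorem 1). If only the $p$th moment of the ratio is bounded, the worst-case number of visits per state is of order $H^{3+1/(p-1)}/\epsilon^2$ for $p\ge2$, and $(H^2/\epsilon)^{p/(p-1)}$ for $1<p\le2$ (Corollary 1).

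**1.1.2. Matching Guarantees for V-Trace.** Batch V-trace with state-dependent truncation levels needs only $\mathcal O(T^*)$ samples (Theorem 2). The levels can also be read from the data, by clipping the $\Theta(\log(|\mathcal S|/\delta))$ largest ratios observed at each state. This rule is optimal up to constants whenever the failure probability $\delta$ is at most $1/|\mathcal S|$. Finally, for unrestricted span and sufficiently small $\epsilon$, the online algorithm studied by Chen et al. (2023), with $n=1$ and a suitable $\bar\rho$, is optimal up to logarithmic factors for every pair of policies (Theorem 3).

### 1.2. Summary of Our Technical Approach

Each endpoint of the integral has a simple explanation. Changing the transitions on actions of total target probability $u$ can change the value by order $H^2u$. Thus the top $\epsilon/H^2$ fraction of the ratios can be truncated safely. Under the target policy, a temporal difference of order $H$ can occur only about once per $H$ steps. The hardest model attaches these events to the top $1/H$ fraction of the ratios. Our lower bound builds such a model for an arbitrary pair of policies.

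For the upper bounds, we perturb the value function by a small multiple of its square. The square creates a negative drift proportional to the local variance of the temporal difference, and this drift pays for the fluctuations of the weighted samples. In the batch case, the analysis reduces to two scalar tail bounds per state.

### 1.3. Related Literature

The closest result is that of Ma et al. (2022), who found the minimax risk for every pair of policies in multi-armed bandits, following Li et al. (2015) and Wang et al. (2017). Their risk pays a bias on the largest ratios and a second moment on the rest. Our complexity has that form when the span bound is one. For larger spans the upper cutoff appears, and it produces the new horizon exponents. We borrow from this literature the idea of perturbing each action in proportion to its ratio, up to a cap.

For Markov decision processes (MDPs), the cubic horizon dependence and the use of slowly exiting states in lower bounds go back to Azar et al. (2013). The variance calculation behind our quadratic perturbation is a form of the identity of Sobel (1982). Li et al. (2020) obtained the cubic rate over the full range of accuracies with a generative model.

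Yin and Wang (2020) and Duan and Wang (2020) give sharp leading terms for off-policy evaluation at large sample sizes. Chen et al. (2021) reduce the dependence on inverse coverage to quadratic for off-policy action-value algorithms. Rowland et al. (2020) study tradeoffs among the bias, variance, and contraction rate of an update. Mehrabi and Wager (2024) use truncation when the ratio of stationary distributions is heavy tailed, whereas our conditions concern the one-step action ratio.

## 2. The Minimax Sample Complexity of Off-Policy Evaluation

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, unknown transition matrices $\{P_a\}$, unknown reward function $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$, and discount factor $\gamma$. Let $H=1/(1-\gamma)$. The value function solves $V^\pi=R_\pi+\gamma P_\pi V^\pi$ and takes values in $[0,H]$.

We observe $(S_k,A_k,R_k,S_{k+1})_{0\le k<T}$ under $\pi_b$, where $R_k=\mathcal R(S_k,A_k)$. An estimator is a possibly randomized function of these data. It may use both policies and all the parameters below.

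**Assumption 1 (Coverage).** *If $\pi(a|s)>0$, then $\pi_b(a|s)>0$.*

**Assumption 2 (Parameter Range).** *The discount factor, span bound $B$, accuracy $\epsilon$, and failure probability $\delta$ satisfy $1/2\le\gamma<1$, $1\le B\le H$, $0<\epsilon\le B/16$, and $0<\delta\le1/64$.*

Both assumptions hold throughout. Let $\mathcal M(\kappa,\tau,B)$ be the class of MDPs with the following properties:

- The state chain under $\pi_b$ is irreducible and aperiodic, and its stationary distribution satisfies $\min_s\nu(s)\ge\kappa>0$.
- Its mixing time $t_{\rm mix}=\min\{t\ge1:\max_s\|P_{\pi_b}^t(s,\cdot)-\nu\|_{TV}\le1/4\}$ is at most $\tau$.
- The span satisfies $\max_sV^\pi(s)-\min_sV^\pi(s)\le B$.

The last condition is vacuous when $B=H$, which is the setting of Chen et al. (2023).

### 2.1. The Quantile Complexity

Let $r(s,a)=\pi(a|s)/\pi_b(a|s)$, with $0/0=0$. At each state $s$, list the actions in the support of $\pi(\cdot|s)$ in decreasing order of their ratios. Assign them consecutive left-open intervals $J_{s,a}$, of lengths $\pi(a|s)$, that partition $(0,1]$. Set $q_s(u)=r(s,a)$ for $u\in J_{s,a}$. The function $q_s$ is positive and nonincreasing.

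**Definition 1.** Let
$$\Delta=\frac{\epsilon}{BH},\qquad N_s=\frac1{\Delta^2}\int_\Delta^{1/B}q_s(u)\,du .$$
With $N_{(1)}\ge N_{(2)}\ge\cdots$ denoting the ordered values of $N_s$, define
$$T^*=\frac1\kappa\max_{1\le j\le|\mathcal S|}\,\big(N_{(j)}+\tau\big)\log\frac j\delta .$$

Note that $\Delta B=\epsilon/H\le1/16$. When $s$ is fixed, $\mathbb P_\pi,\mathbb E_\pi$ and $\mathbb P_b,\mathbb E_b$ refer to one transition $(A,S')$ from $s$ under the respective policy, and $r=r(s,A)$.

**Lemma 1.** *For every state $s$ and $u\in(0,1]$:*

1. $\mathbb P_\pi(r>q_s(u))\le u$ *and* $\int_0^u 1/q_s\le u$.
2. $q_s(2\Delta)\le\Delta N_s$ *and* $\mathbb P_b(r\ge q_s(2\Delta))\ge1/N_s$.
3. $N_s\ge\frac78BH^2/\epsilon^2$.

*Proof.* The set $\{q_s>q_s(u)\}$ lies in $(0,u)$. Since $\int_{J_{s,a}}1/q_s=\pi_b(a|s)$, the nondecreasing function $1/q_s$ has total integral at most one. These facts give (1).

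Next, $\Delta q_s(2\Delta)\le\int_\Delta^{2\Delta}q_s\le\Delta^2N_s$. By the Cauchy–Schwarz inequality,
$$\mathbb P_b(r\ge q_s(2\Delta))\ge\int_\Delta^{2\Delta}\frac1{q_s}\ge\frac{\Delta^2}{\int_\Delta^{2\Delta}q_s}\ge\frac1{N_s}.$$
This proves (2). Cauchy–Schwarz and (1) also give $\int_\Delta^{1/B}q_s\ge B(1/B-\Delta)^2\ge7/(8B)$, which is (3). ∎

### 2.2. The Lower Bound

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $|\mathcal S|\ge3$, $\kappa\le1/(2|\mathcal S|)$, and $\tau\ge2H$. If an estimator satisfies*
$$\mathbb P\big(\|\hat V-V^\pi\|_\infty\le\epsilon/2500\big)\ge1-\delta$$
*for every MDP in $\mathcal M(\kappa,\tau,B)$ and every initial state, then $T\ge T^*/14$.*

Theorem 2 will show that $\mathcal O(T^*)$ samples suffice for accuracy $12\epsilon$. The constants are not optimized. We keep a separate constant in the accuracy because $N_s$ can change by an arbitrary factor when $\epsilon$ is halved.

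**Remark 1.** Theorem 1 covers V-trace with any number of steps, any truncation levels, and any step sizes. By Markov's inequality, it also applies with $\delta=1/64$ to the criterion $\mathbb E\|\hat V-V^\pi\|_\infty\le\epsilon/160000$, which is of the type used by Chen et al. (2023).

The next corollary evaluates the complexity under common conditions on the ratio.

**Corollary 1.** *Let $|\mathcal A|\ge2$.*

1. *Among pairs with $r\le\rho_{\max}$, the largest possible $N_s$ is $\Theta(\rho_{\max}BH^2/\epsilon^2)$.*
2. *Let $p>1$ and $p^*=p/(p-1)$. Among pairs with $\mathbb E_b[r^p]\le2$, the largest possible $N_s$ is, up to factors depending only on $p$,*
$$B^{p^*}\left(H/\epsilon\right)^{\max(2,\,p^*)} .$$

*Proof.* In (1), the upper bound is immediate. A deterministic target policy whose action has behavior probability $1/\rho_{\max}$ attains it within a factor $15/16$.

In (2), the condition reads $\int_0^1q_s^{p-1}\le2$. If $p\ge2$, Hölder's inequality gives $\int_0^{1/B}q_s\le(2B)^{1/(p-1)}/B$. If $p\le2$, we have $q_s(\Delta)\le(2/\Delta)^{1/(p-1)}$ and $\int_\Delta^1q_s\le2q_s(\Delta)^{2-p}$, so $N_s\le2^{1/(p-1)}\Delta^{-p^*}$. These are the claimed upper bounds.

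For the converse, use two actions with $\pi(1|s)=w$ and $\pi_b(1|s)=w^{p^*}$. The first ratio is $w^{-1/(p-1)}$ and the second is at most one, so the moment condition holds. For $\Delta\le w\le1/B$, we get $\Delta^2N_s\ge(w-\Delta)w^{-1/(p-1)}$. Take $w=1/(2B)$ if $p\ge2$, and $w=2\Delta$ otherwise. ∎

For $B=H$ and $p=2$, the corollary gives $H^4/\epsilon^2$. Thus a $\chi^2$-divergence of at most one between the policies can cost a full factor of $H$ over on-policy evaluation. On the other hand, the same two-action pair with $w\le\Delta$ has $N_s\le H^3/\epsilon^2$, although $\rho_{\max}=1/w$ can be arbitrarily large.

### 2.3. Proof of Theorem 1

We use transition matrices of the form
$$P_a=(1-\theta)P_a^0+\theta\,\mathbf 1\omega^\top, \tag{1}$$
where $\omega$ is a positive probability vector. The chain restarts from $\omega$ with probability $\theta$ at each step. It is therefore irreducible and aperiodic, with $t_{\rm mix}\le\lceil\theta^{-1}\log4\rceil$. By the Bellman equation, $V^\pi$ differs by a constant vector from
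$$\tilde V=(I-gP^0_\pi)^{-1}R_\pi,\qquad g=\gamma(1-\theta).$$

**2.3.1. Constructing the Models.** Fix $j\le|\mathcal S|$. Let $d=\lceil j/4\rceil$, $b=1/B$, and $\theta=1-\gamma$. Then $g=\gamma^2$ and $t_{\rm mix}\le2H$.

Select $d$ states with the largest values of $N_s$. Since $2d+1\le|\mathcal S|$, we can give each selected state $s$ its own unselected partner $s'$ and still have an unpaired state $o$. Let $\omega$ equal $2\kappa$ at every state except $o$, which receives the remaining mass. This mass is at least $2\kappa$.

For each selected $s$, choose a function $f_s$ on $(0,b]$ such that
$$0\le f_s\le\min\Big(1,\frac{q_s}{\Delta N_s}\Big),\qquad\int_0^bf_s=\Delta. \tag{2}$$
Such a function exists because the upper bound in (2) has integral at least $\Delta$. Indeed, if $q_s(\Delta)\ge\Delta N_s$, it equals one on $(0,\Delta]$. Otherwise, it equals $q_s/(\Delta N_s)$ on $[\Delta,b]$, where its integral is $\Delta$.

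The rewards and the matrices $P_a^0$ are as follows.

- An unpaired state is absorbing and has reward $1/2$.
- A partner $s'$ has reward $1/4$. It moves to $s$ with probability $b/2$ and otherwise stays.
- A selected state $s$ has reward $3/4$. Under action $a$, it moves to $s'$ with probability $y_s(a)$ and otherwise stays, where
$$y_s(a)=\frac b4+\frac1{4\pi(a|s)}\int_{J_{s,a}\cap(0,b]}(1+\xi_sf_s).$$

The second term is zero if $\pi(a|s)=0$. In the base model $M_0$, every $\xi_s$ is zero. In the model $M_s$, we set $\xi_s=1$ and leave the others at zero. We always have $y_s(a)\le3/4$, and $y_s(a)\le1/2$ when $\xi_s=0$.

The averages of $y_s$ under the two policies are
$$y_s^\pi=\frac b2+\frac{\xi_s\Delta}4,\qquad y_s^{\pi_b}=\frac b4+\frac14\int_0^b\frac{1+\xi_sf_s}{q_s}\in\Big[\frac b4,\frac{3b}4\Big],$$
where we used Lemma 1(1). Each pair has stationary mass $4\kappa$, and the balance equation gives
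$$\nu(s)=2\kappa\,\frac{\theta+(1-\theta)b}{\theta+(1-\theta)(y_s^{\pi_b}+b/2)}\in\Big[\frac{8\kappa}5,\frac{8\kappa}3\Big].$$
Hence $\nu(s),\nu(s')\ge\kappa$. At unpaired states, $\nu=\omega\ge2\kappa$.

**2.3.2. Separating the Value Functions.** Let $D_s=\tilde V(s)-\tilde V(s')$. The equations for $\tilde V$ are
$$(1-g)\tilde V(s)=\tfrac34-gy_s^\pi D_s,\qquad(1-g)\tilde V(s')=\tfrac14+\tfrac{gb}2D_s,\qquad(1-g)\tilde V(o)=\tfrac12 .$$
Since $1/H\le1-g\le2/H\le2b$ and $b\le1$,
$$D_s=\frac{1/2}{1-g+g(y_s^\pi+b/2)}\in\Big[\frac B8,\frac B2\Big].$$
Define $\Lambda_s(V)=2V(o)-V(s)-V(s')$, which is unchanged by adding a constant to $V$. Then
$$\Lambda_s(V^\pi)=\frac{g\,\xi_s\Delta D_s}{4(1-g)}.$$
This is zero if $\xi_s=0$. If $\xi_s=1$, it lies in $[\epsilon/256,\epsilon/8]$, because $g\ge1/4$. Every value is therefore within $B/4+\epsilon/16\le B/2$ of $V^\pi(o)$, so all the models belong to $\mathcal M(\kappa,\tau,B)$.

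Let $E_s$ be the event that $s$ is the only selected state with $\Lambda_s(\hat V)>\epsilon/512$. These events are disjoint. Draw $S_0$ from $\omega$, and let $\mathbb P_0,\mathbb P_s$ be the laws under $M_0,M_s$. Since $|\Lambda_s(V)|\le4\|V\|_\infty$, the assumed guarantee implies
$$\mathbb P_s(E_s)\ge1-\delta,\qquad\sum_s\mathbb P_0(E_s)\le\delta. \tag{3}$$

**2.3.3. Bounding the Information.** The models $M_s$ and $M_0$ differ only in the transitions from $s$. Let $y^1$ and $y^0$ be the two versions of $y_s$. The common restart cannot increase the Kullback–Leibler (KL) divergence, and the KL divergence is at most the $\chi^2$-divergence. Thus one visit to $s$ contributes at most
$$\sum_a\pi_b(a|s)\frac{(y^1(a)-y^0(a))^2}{y^0(a)(1-y^0(a))}\le\frac12\sum_a\frac{\big(\int_{J_{s,a}\cap(0,b]}f_s\big)^2}{r(s,a)\,|J_{s,a}\cap(0,b]|}\le\frac12\int_0^b\frac{f_s^2}{q_s}\le\frac1{2N_s}.$$
The second sum runs over the actions whose intervals meet $(0,b]$. The last two steps use Cauchy–Schwarz and (2).

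At every time, the chain is in $\{s,s'\}$ with probability $4\kappa$. The chain rule gives $\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\le2\kappa T/N_{(j)}$ for every selected $s$.

By (3), some selected $s$ has $\mathbb P_0(E_s)\le\delta/d$. For this state, the data processing inequality gives
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\ge(1-\delta)\log\frac d\delta-\log2\ge\frac13\log\frac j\delta,$$
using $d\ge j/4$ and $\delta\le1/64$. Consequently,
$$6\kappa T\ge N_{(j)}\log(j/\delta)\qquad\text{for every }j. \tag{4}$$

**2.3.4. Accounting for the Mixing Time.** The remaining term comes from a standard coupon collector argument. In (1), take $P_a^0=I$ and $\theta=2/\tau\le1/H$. Since $\tau\ge4$, we have $t_{\rm mix}\le\tau$. Let $\omega(s)=\kappa$ for $s\ne o$, and start at $o$.

Give $o$ reward zero. Give each other state reward $\xi_s\epsilon/H$, where the $\xi_s$ are independent fair bits. Then $V^\pi(s)-V^\pi(o)$ is zero if $\xi_s=0$, and lies in $[\epsilon/2,\epsilon]$ if $\xi_s=1$. These models belong to the class, and a successful estimate reveals every bit.

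Let $Z$ count the states that are never visited. Their bits are independent of the data, so $\mathbb P(Z>0)\le2\delta$. We have $\mathbb EZ=(|\mathcal S|-1)(1-\theta\kappa)^T$. Also $\mathbb E[Z(Z-1)]\le(\mathbb EZ)^2$, because $1-2\theta\kappa\le(1-\theta\kappa)^2$. The second-moment method gives $\mathbb P(Z>0)\ge\mathbb EZ/(1+\mathbb EZ)$, and hence $\mathbb EZ\le4\delta$. Using $1-\theta\kappa\ge e^{-2\theta\kappa}$, we obtain
$$8\kappa T\ge2\tau\log\frac{|\mathcal S|-1}{4\delta}\ge\tau\log\frac{|\mathcal S|}\delta. \tag{5}$$
Adding (4) and (5) proves Theorem 1. ∎

## 3. Applications to V-Trace

We now show that truncation attains the lower bound. Below, $C$ denotes a sufficiently large numerical constant, and $\mathcal F_k$ is the history up to and including $S_k$.

### 3.1. Properties of the Truncated Ratios

Both upper bounds rest on one inequality, which covers a whole interval of truncation levels.

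**Lemma 2.** *Fix $s$ and $N\ge N_s$. Let $Y$ be a function of $(A,S')$ with $|Y|\le3B$, and let*
$$X=\max\big\{\min(r,\bar\rho)\,Y:\ q_s(2\Delta)\le\bar\rho\le\Delta N\big\}.$$
*For $0\le\lambda\le1/(12\Delta BN)$,*
$$\log\mathbb E_b\,e^{\lambda X}\le\lambda\Big(\mathbb E_\pi Y+\frac{15}2\Delta B+\frac\Delta6\,\mathbb E_\pi Y^2\Big).$$

*Proof.* The interval is nonempty by Lemma 1(2). Let $\rho^-=\min(r,q_s(2\Delta))$ and $\rho^+=\min(r,\Delta N)$. Considering the sign of $Y$ shows that $X\le rY+3B(r-\rho^-)$. By Lemma 1(1), $\mathbb E_b[r-\rho^-]\le\mathbb P_\pi(r>q_s(2\Delta))\le2\Delta$. Hence
$$\mathbb E_bX\le\mathbb E_\pi Y+6\Delta B.$$

Next, let $\phi=\int_0^{1/B}\min(q_s,\Delta N)$. Splitting the integral at $\Delta$ gives $\phi\le2\Delta^2N$. The number $x=\min(q_s(1/B),\Delta N)$ satisfies $x\le B\phi$ and $\mathbb E_\pi(\rho^+-x)_+\le\phi$. Since $X^2\le r\rho^+Y^2$,
$$\mathbb E_bX^2\le\mathbb E_\pi[\rho^+Y^2]\le9B^2\,\mathbb E_\pi(\rho^+-x)_++x\,\mathbb E_\pi Y^2\le2\Delta^2BN\big(9B+\mathbb E_\pi Y^2\big).$$
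Finally, $|\lambda X|\le1/4$, so $\log\mathbb E_be^{\lambda X}\le\lambda\mathbb E_bX+\lambda^2\mathbb E_bX^2$. Substitute the two bounds and use $2\lambda\Delta^2BN\le\Delta/6$. ∎

### 3.2. Batch V-Trace

Given levels $\{\bar\rho_s\}$, let $\rho_k=\min(r(S_k,A_k),\bar\rho_{S_k})$. The empirical one-step V-trace operator is
$$[\hat{\mathcal T}V](s)=\frac{\sum_{k<T:\,S_k=s}\rho_k\,(R_k+\gamma V(S_{k+1}))}{\sum_{k<T:\,S_k=s}\rho_k}.$$
When all denominators are positive, $\hat{\mathcal T}$ is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$, and the *batch V-trace estimate* $\hat V$ is its fixed point. We set $\hat V=0$ if a denominator vanishes or a level is undefined. Let $n_s$ be the number of visits to $s$ before time $T$.

**3.2.1. Properties of the Estimate.** The next result holds simultaneously over the levels, so they may depend on the data.

**Proposition 1.** *Suppose that $V^\pi$ has span at most $B$. Fix numbers $\bar N_s\ge N_s$ and $m_s>0$. Outside an event of probability at most $2\sum_se^{-m_s/(12\bar N_s)}$, the following holds. If $n_s\ge m_s$ for all $s$, then every choice of levels $\bar\rho_s\in[q_s(2\Delta),\Delta\bar N_s]$ gives $\|\hat V-V^\pi\|_\infty\le12\epsilon$.*

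*Proof.* Let $W=V^\pi-\min_sV^\pi(s)$, which takes values in $[0,B]$. We will trap $\hat V$ between the deterministic functions
$$U_\pm=V^\pi\pm\Delta\,(12BH-W^2),$$
both of which are within $12\epsilon$ of $V^\pi$.

Fix $s$. Let $\tilde R=\mathcal R(s,A)-(1-\gamma)\min V^\pi\in[-1,1]$, and define
$$\Gamma=\tilde R+\gamma W(S')-W(s),\qquad Q=\gamma W(S')^2-W(s)^2 .$$
Here $\Gamma$ is the temporal difference of $V^\pi$. Thus $\mathbb E_\pi\Gamma=0$ and $|\Gamma|\le2B$. Write $\sigma^2=\mathbb E_\pi\Gamma^2$. Squaring the identity $W(s)+\Gamma=\tilde R+\gamma W(S')$ gives
$$Q=2W(s)\Gamma+\Gamma^2+\zeta,\qquad\zeta=\gamma(1-\gamma)W(S')^2-2\gamma\tilde RW(S')-\tilde R^2 .$$
Since $1\le B\le H$, we have $|\zeta|\le3B$. Therefore
$$\mathbb E_\pi Q\ge\sigma^2-3B,\qquad|Q|\le\min\big(B^2,\ 4B|\Gamma|+3B\big).$$

The temporal difference of $U_\pm$ is $\pm Y_\pm$, where $Y_\pm=\pm\Gamma-\Delta(12B+Q)$. Using $\Delta B\le1/16$, we obtain $|Y_\pm|\le3B$ and $|Y_\pm|\le\frac54|\Gamma|+1$. It follows that
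$$\mathbb E_\pi Y_\pm\le-\Delta(9B+\sigma^2),\qquad\mathbb E_\pi Y_\pm^2\le4\sigma^2+2B .$$
Apply Lemma 2 with $N=\bar N_s$ and $\lambda=1/(12\Delta B\bar N_s)$. The corresponding variables $X_\pm$ satisfy
$$\log\mathbb E_be^{\lambda X_\pm}\le\lambda\Delta\Big(-\frac76B-\frac13\sigma^2\Big)\le-\frac1{12\bar N_s}.$$
Let $X_{\pm,k}$ be the value of $X_\pm$ on transition $k$. Then
$$\exp\Big(\sum_{k<t:\,S_k=s}\Big[\lambda X_{\pm,k}+\frac1{12\bar N_s}\Big]\Big)$$
is a supermartingale in $t$. By Markov's inequality, the event that $n_s\ge m_s$ and $\sum_{k<T:\,S_k=s}X_{\pm,k}\ge0$ has probability at most $e^{-m_s/(12\bar N_s)}$.

Exclude these $2|\mathcal S|$ events, and suppose that $n_s\ge m_s$ for all $s$. For every admissible choice of levels, $\sum_{k<T:\,S_k=s}\rho_kY_{\pm,k}<0$ at every state. Hence the denominators are positive, $\hat{\mathcal T}U_+\le U_+$, and $\hat{\mathcal T}U_-\ge U_-$. Iterating the monotone contraction $\hat{\mathcal T}$ gives $U_-\le\hat V\le U_+$. ∎

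**3.2.2. Finite-Sample Bounds.**

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and the MDP belongs to $\mathcal M(\kappa,\tau,B)$. From any initial state, $\|\hat V-V^\pi\|_\infty\le12\epsilon$ with probability at least $1-\delta$ in each of the following cases.*

1. *The levels are $\bar\rho_s=q_s(2\Delta)$, and $T\ge CT^*$.*
2. *The level $\bar\rho_s$ is the $L$th largest ratio observed at $s$, counted with multiplicity, where $L=\lceil125\log(8|\mathcal S|/\delta)\rceil$, and*
$$T\ge C\max_s\frac{N_s+t_{\rm mix}}{\nu(s)}\,\log\frac{|\mathcal S|}\delta .$$

Part (1) matches Theorem 1. The rule in part (2) chooses its levels without knowing $\epsilon$, $B$, $\kappa$, or $\tau$. Its sample requirement is $\mathcal O(T^*)$ if $\delta\le1/|\mathcal S|$ or if all the $N_s$ are equal.

*Proof.* We use the following bound on visit counts (Li et al. 2022, lemma 8), a consequence of the Bernstein inequality of Paulin (2015). There is a numerical constant $C_0$ such that, for any $\delta'\in(0,1)$, any initial state, and any $T\ge C_0t_{\rm mix}\log(4|\mathcal S|/\delta')/\min_s\nu(s)$,
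$$\mathbb P\big(\tfrac12T\nu(s)\le n_s\le\tfrac32T\nu(s)\text{ for all }s\big)\ge1-\delta'. \tag{6}$$
In both cases, this applies with $\delta'=\delta/2$.

(1) Use Proposition 1 with $\bar N_s=N_s$ and $m_s=\kappa T/2$. If $T\ge72T^*$, its exceptional probability is at most $2\sum_j(\delta/j)^3\le\delta/2$.

(2) Let $\ell=\log(8|\mathcal S|/\delta)$, $m_s=T\nu(s)/2$, and $\bar N_s=m_s/(12\ell)$. For large $C$ we have $m_s\ge210\ell N_s$, and so $\bar N_s\ge N_s$. The exceptional probability in Proposition 1 is $2|\mathcal S|e^{-\ell}$. It remains to place the empirical levels in the admissible intervals.

Consider a set of actions with behavior probability $w$ at $s$, and let $Z$ count the visits to $s$ at which one of them is taken. The usual exponential supermartingales give
$$\mathbb E\exp\big(\pm Z-(e^{\pm1}-1)\,w\,n_s\big)\le1 .$$
For the set $\{r>\Delta\bar N_s\}$, Lemma 1 gives $w\le\mathbb P_\pi(r>\Delta\bar N_s)/(\Delta\bar N_s)\le2/\bar N_s$. Hence
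$$\mathbb P(Z\ge L,\ n_s\le3m_s)\le e^{72(e-1)\ell-L}\le e^{-\ell}.$$
For the set $\{r\ge q_s(2\Delta)\}$, Lemma 1 gives $w\ge1/N_s$. Hence
$$\mathbb P(Z<L,\ n_s\ge m_s)\le e^{L-210(1-1/e)\ell}\le e^{-\ell}.$$
On the event in (6), and outside these events, every level is defined and lies in $[q_s(2\Delta),\Delta\bar N_s]$. The total failure probability is at most $\delta/2+4|\mathcal S|e^{-\ell}=\delta$. ∎

### 3.3. Online V-Trace

We now return to the SA algorithm in equation (9) of Chen et al. (2023), with $n=1$:
$$V_{k+1}(S_k)=V_k(S_k)+\alpha\rho_k\big(R_k+\gamma V_k(S_{k+1})-V_k(S_k)\big),\qquad\rho_k=\min(r(S_k,A_k),\bar\rho). \tag{7}$$
The other components are unchanged. In this section $B=H$, so $\Delta=\epsilon/H^2$. Let $V_0\in[0,H]^{\mathcal S}$, and set
$$N=N_{(1)},\qquad\ell=3\log\frac N{\kappa\delta},\qquad\bar\rho=\max_sq_s(2\Delta),\qquad\alpha=\frac H{12N\ell}. \tag{8}$$

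**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $B=H$, the MDP belongs to $\mathcal M(\kappa,\tau,H)$, and*
$$\epsilon\log(H/\epsilon)\le\frac{\kappa}{64\tau}. \tag{9}$$
*Run (7) with the parameters (8) for $T=\lceil12N\ell\log(H/\epsilon)/\kappa\rceil$ steps. Then $\|V_T-V^\pi\|_\infty\le26\epsilon$ with probability at least $1-\delta$.*

Condition (9) does not involve the ratios, so the theorem holds however heavy their tails are. Its range of accuracies is narrower than the range $\epsilon\le1$ of Peng (2026). Within that range, it replaces $\rho_{\max}H^3/\epsilon^2$ by $N_{(1)}$, which is never larger and can be arbitrarily smaller.

**3.3.1. Establishing the Drift.** By Lemma 1(2), $\bar\rho\le\Delta N$, so $\alpha\bar\rho\ell\le1/192$. Each update is thus a convex combination, and the iterates stay in $[0,H]^{\mathcal S}$. For either sign, define
$$\psi(x)=\pm x+\Delta x^2,\qquad z_k=\psi(V_k)\mp V^\pi-9\epsilon\mathbf 1,\qquad G=\gamma P_\pi-I,$$
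where $\psi$ acts componentwise. Then $\pm(V_k-V^\pi)\le z_k+9\epsilon\mathbf 1$ and $\|z_k\|_\infty\le\|V_k-V^\pi\|_\infty+9\epsilon$.

**Proposition 2.** *Let $w_k=z_{k+1}(S_k)-z_k(S_k)-\alpha[Gz_k](S_k)$. For $0\le\eta\le\ell/\epsilon$, we have $\mathbb E[e^{\eta w_k}\mid\mathcal F_k]\le1$.*

*Proof.* Condition on $\mathcal F_k$. Write $s=S_k$, $x=V_k(s)$, $v=R_k+\gamma V_k(S_{k+1})$, and $\Gamma=v-x$. Since $\alpha\rho_k\le1/2$,
$$z_{k+1}(s)-z_k(s)\le\alpha\rho_kY,\qquad Y=\psi'(x)\Gamma+\tfrac\Delta2\Gamma^2=\psi(v)-\psi(x)-\tfrac\Delta2\Gamma^2 .$$
We have $|\psi'(x)|\le9/8$ and $\Delta|\Gamma|\le1/16$. Therefore $Y^2\le2\Gamma^2$ and $|Y|\le3H$. Lemma 2 applies with $\lambda=\eta\alpha$, and the term $-\Delta\Gamma^2/2$ absorbs its second-moment term. This gives
$$\log\mathbb E\big[e^{\eta(z_{k+1}(s)-z_k(s))}\mid\mathcal F_k\big]\le\eta\alpha\big(\mathbb E_\pi\psi(v)-\psi(x)+\tfrac{15}2\Delta H\big).$$
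By convexity, $v^2\le H+\gamma V_k(S_{k+1})^2$. Using $GV^\pi=-R_\pi$ and $G\mathbf 1=-\mathbf 1/H$, we get
$$\mathbb E_\pi\psi(v)-\psi(x)\le\pm R_\pi(s)+[G\psi(V_k)](s)+\Delta H=[Gz_k](s)-8\Delta H .$$
Combining the last two displays proves the claim. ∎

**3.3.2. Proof of Theorem 3.** Let $\ell'=\log(H/\epsilon)$. The choice of $T$ and Lemma 1(3) give
$$1\le\alpha T\le\frac{2H\ell'}\kappa,\qquad\alpha^2T\ell\le\frac{\epsilon^2\ell'}{5H\kappa}. \tag{10}$$
The matrix $\Phi=I+\alpha\,\mathrm{diag}(\nu)G$ is nonnegative, and its row sums are at most $\beta=1-\alpha\kappa/H\ge1/2$.

Define $e_k=2H\beta^k+24\epsilon$, and let $k^*\ge1$ be the first time at which $\|V_k-V^\pi\|_\infty>e_k$. Since $e_T\le26\epsilon$, it suffices to show that $\mathbb P(k^*\le T)\le\delta$.

Fix a time $1\le t\le T$, a state $s$, and a sign. For $k<t$, let $u_k=\Phi^{t-1-k}(s,\cdot)$ and $h_k(x)=u_k(x)[Gz_k](x)$. Solving the recursion for $z_k$ gives
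$$z_t(s)=[\Phi^tz_0](s)+\sum_{k<t}u_k(S_k)w_k+\alpha\sum_{k<t}\big(h_k(S_k)-\nu^\top h_k\big). \tag{11}$$
The first term is at most $H\beta^t$. Since $0\le u_k\le1$, Proposition 2 and Markov's inequality show that the second term is at most $\epsilon$, except with probability $e^{-\ell}$.

For the third term we use the Poisson equation (Benveniste et al. 2012). For a function $h$, let $\hat h=\sum_{i\ge0}(P_{\pi_b}^ih-(\nu^\top h)\mathbf 1)$. Then $\hat h-P_{\pi_b}\hat h=h-(\nu^\top h)\mathbf 1$. The total variation distance to $\nu$ after $i$ steps is at most $2^{-\lfloor i/t_{\rm mix}\rfloor}$, so $\|\hat h\|_\infty\le4\tau\|h\|_\infty$. The third term equals
$$\underbrace{\alpha\sum_{k<t}\big(\hat h_k(S_{k+1})-[P_{\pi_b}\hat h_k](S_k)\big)}_{T_1:\ \text{martingale}}+\underbrace{\alpha\sum_{k<t}\big(\hat h_k(S_k)-\hat h_k(S_{k+1})\big)}_{T_2:\ \text{remainder}} .$$

*The term $T_1$.* For $k<\min(t,k^*)$, we have $\|h_k\|_\infty\le4\beta^{t-1-k}e_k\le8e_t$. The martingale stopped at $k^*$ therefore has increments bounded by $64\alpha\tau e_t$. By Azuma's inequality, (9), and (10), except with probability $e^{-\ell}$ it is at most
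$$64\tau e_t\sqrt{2\alpha^2T\ell}\le e_t/2 .$$

*The term $T_2$.* We have $\|z_k\|_\infty\le2H$, $\|u_{k+1}-u_k\|_1\le2\alpha$, and $\|z_{k+1}-z_k\|_\infty\le2\alpha\rho_kH$. Thus $\|h_k\|_\infty\le4H$ and $\|h_{k+1}-h_k\|_\infty\le8\alpha H(1+\rho_k)$.

Since $\mathbb E[\rho_k\mid\mathcal F_k]\le1$, we also have $\mathbb E[e^{\rho_k/\bar\rho}\mid\mathcal F_k]\le e^{2/\bar\rho}$. Outside a single event of probability at most $e^{-\ell}$, it follows that $\sum_{k<T}\rho_k\le2T+\bar\rho\ell\le3T$. Summation by parts then gives
$$T_2\le4\alpha\tau(8H+32\alpha HT)\le160\tau H\alpha^2T\le\frac{32\tau\epsilon^2\ell'}\kappa\le\epsilon .$$

*Combining the bounds.* Suppose that none of the exceptional events occurs, for any time, state, or sign. If $k^*=t\le T$, then (11) gives
$$\|V_t-V^\pi\|_\infty\le H\beta^t+11\epsilon+e_t/2<e_t,$$
a contradiction. Hence $\mathbb P(k^*\le T)\le(4|\mathcal S|T+1)e^{-\ell}$.

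Finally, let $x=N/(\kappa\delta)$, so that $e^{-\ell}=x^{-3}$. Lemma 1(3) gives $N\ge\max(448,H/\epsilon)$, and so $T\le39(N/\kappa)\log^2x\le39Nx/\kappa$. Since $|\mathcal S|\le1/\kappa$, the failure probability is at most $195\delta^2/N\le\delta$. ∎

### 3.4. Related Literature on Truncation

Ionides (2008) analyzed importance sampling with a truncation level that grows with the sample size. Bottou et al. (2013) used a fixed order statistic of the observed weights as a practical clipping level. Lugosi and Mendelson (2021) showed that trimming about $\log(1/\delta)$ observations is optimal for mean estimation. The rule in Theorem 2(2) follows these ideas. Our contribution is its guarantee for the solution of a Bellman equation, for every pair of policies and simultaneously over horizons and spans.

## 4. Conclusion

We characterized the sample complexity of tabular off-policy evaluation for each pair of policies, up to numerical constants in the sample size and the accuracy, for the model classes of Theorem 1. The policies enter only through the quantiles of the importance ratio between the levels $\epsilon/(BH)$ and $1/B$. The bias–variance tradeoff of V-trace is therefore the best that any estimator can achieve on these classes.

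Two questions remain. Our lower bound does not cover classes that force the behavior chain to mix in fewer than $2H$ steps. Our guarantee for the online algorithm requires (9), loses logarithmic factors, and does not exploit a small span.
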